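# SHARP RATES FOR POINTWISE STATE ESTIMATION WITH AN ARBITRARY BACKGROUND SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a state from $M$ point values on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. The state is the sum of an element of a known $N$-dimensional background space of continuous functions and a model error in $W^{s,p}(\Omega)$, $s>d/p$. We determine when $M=O(N)$ well-placed sensors give a *multiplicative effect*: an $L^q$ error bounded by the model error times the background-free rate, with a constant independent of the background. For $1\le p,q\le\infty$, this is possible if and only if $\min(p,q)\le2$. It is possible with a linear estimator if and only if $\min(p,q)\le2\le\max(p,q)$. For exact data and a sufficiently large fixed ratio $M/N$, we also find the worst-case rate in all remaining cases. The main tool is a one-sided discretization theorem: for every $n$-dimensional space of bounded functions on a non-atomic probability space, $100n$ equally weighted points control the $L^t$ norms for all $0<t\le2$.

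**Résumé.** Nous étudions l'estimation d'un état à partir de $M$ valeurs ponctuelles, pour un espace d'ébauche arbitraire de fonctions continues, de dimension $N$, et une erreur de modèle dans $W^{s,p}$, $s>d/p$. Avec $M=O(N)$ capteurs, l'effet multiplicatif en norme $L^q$ a lieu uniformément si et seulement si $\min(p,q)\le2$. Pour les estimateurs linéaires, la condition devient $\min(p,q)\le2\le\max(p,q)$.

**Mathematics Subject Classification.** 41A25, 41A46, 65D15, 93E24.

**Keywords and phrases:** variational data assimilation; sensor placement; sampling inequalities; optimal recovery.

## 1. Introduction

State estimation combines a mathematical model of a physical system with a limited number of measurements. In the Parameterized-Background Data-Weak (PBDW) approach of Maday, Patera, Penn and Yano [12], the model enters through an $N$-dimensional background space $\mathcal Z_N$. The measurements must identify the background component of the state $u^{true}$, and they must also correct the model error.

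In [18], Taddei introduced a regularized formulation for pointwise data (APBDW). For exact data and a model error in $H^\tau$, his $L^2$ bound has three factors: the distance from $u^{true}$ to $\mathcal Z_N$, the rate $M^{-\tau/d}$, and a stability factor governed by a constant $C_{N,\mathcal X_M}$. If the last factor is ignored, the gains from the model and from the data multiply [18, Remark 3.4]. His experiments show this effect even for non-smooth fields. However, $C_{N,\mathcal X_M}$ depends on the background and can be arbitrarily large. The placement of sensors that control it is left open in [18].

In this paper we find the exact range of the multiplicative effect for model errors in $W^{s,p}$ and estimation errors in $L^q$. When $M/N$ is a sufficiently large constant and the sensors are optimally placed, the error for the worst background is of order $M^{-s/d+\text{exponent}}$, with the following exponents.

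| Setting | Exponent | Equal to $\beta_0$ if and only if |
|---|---|---|
| No background (classical, see [15]) | $\beta_0=\max\{0,\frac1p-\frac1q\}$ | |
| Arbitrary estimators | $\beta=\max\{\beta_0,\frac12-\frac1q\}$ | $\min(p,q)\le2$ |
| Linear estimators | $\beta^{lin}=\max\{\beta,\frac1p-\frac12\}$ | $\min(p,q)\le2\le\max(p,q)$ |

Linear estimators are optimal without a background, but they lose a power of $M$ with one when $p,q<2$. For $p=q=1$, a convex nonlinear estimator has the multiplicative effect with $O(N)$ sensors, whereas linear estimators need exponentially many. For a given background, one sensor set attains all the upper bounds in the table.

Several lines of work are related. For fixed sensors, the optimal error is characterized in [3] for Hilbert spaces and in [9] for Banach spaces. Greedy sensor selection for PBDW is studied in [4, 13]. Some of our upper bounds also follow from recent results on sampling recovery, once the background is added to the approximation space:

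- for $p=q=2$, see Dolbeault, Krieg and Ullrich [10] and Chkifa, Dolbeault, Krieg and Ullrich [6, Corollary 10];
- for $p=2$ and $q=\infty$, see Neumayer and Ullrich [14];
- for $p=\infty$, see [11] and [6, Corollary 16].

These results use linear estimators. By our lower bounds, such estimators cannot reach the optimal rate for $p,q<2$.

For that range we bound the $L^t$ norm on an $n$-dimensional space, $t<2$, by an equally weighted sum over $O(n)$ points. For $t=2$, such a bound follows from the method of Batson, Spielman and Srivastava [2]; see [1, 6]. For $1\le t<2$, the classical two-sided results [5, 19, 20] use at least of order $n\log n$ points; see the survey [7]. Reis and Rothvoss [17] removed the logarithm for $t=1$. Our Theorem 3.1 is one-sided, but it covers all $0<t\le2$ with one set of points and allows an infinite-dimensional remainder. To our knowledge, it is new for $1<t<2$ even without the remainder.

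The proof selects points so as to decrease a partition function, and then translates the associated Gibbs measure. Potential functions are also central to [2] and, in the form of volumes, to [17]. Translating a smoothing measure is familiar from PAC-Bayesian arguments such as [16].

Section 2 states the main result. Section 3 constructs the sensors, and section 4 proves the upper and lower error bounds. Appendix A treats errors measured in Sobolev norms.

## 2. Formulation

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $1\le p,q\le\infty$, and let $s>d/p$. All functions are real-valued. For non-integer $s$, $W^{s,p}=W^{s,p}(\Omega)$ is the Slobodeckij space, or the Hölder space if $p=\infty$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $|\cdot|_t$ for the norm of $\ell^t$, and $a_+=\max(a,0)$. The constants $c,C>0$ never depend on $M$, $N$ or the background.

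A *background* is a subspace $\mathcal Z_N\subset C(\overline\Omega)$ of dimension at most $N$. It need not lie in $W^{s,p}$. The *model error* of $u\in\mathcal Z_N+W^{s,p}$ is
$$R_{s,p}(u)=\min\{\|\eta\|_{W^{s,p}}:\ u-\eta\in\mathcal Z_N\}.$$
For $\mathcal Z_N\subset H^\tau$, $R_{\tau,2}(u)$ is the quantity $\|\Pi_{\mathcal Z_N^\perp}u\|$ of [18]. Given sensors $\mathcal X=\{x_1,\dots,x_M\}$, we write $u(\mathcal X)=(u(x_m))_{m=1}^M$.

Fix an integer $\bar s$, which bounds the smoothness considered. We restrict to $\Omega$ a sufficiently regular, compactly supported wavelet system on $\mathbb R^d$, normalized in $L^\infty$. Let $\mathcal V_J$ denote its scaling spaces and $w_{j,k}$ its wavelets. We use the following standard facts (see, e.g., [21]).

**(W1)** $1\le\dim\mathcal V_J\le C_*2^{Jd}$ for $J\ge0$.

**(W2)** Level $j$ contains at most $C2^{jd}$ wavelets. Their supports have measure at most $C2^{-jd}$, and each point lies in at most $C$ of them. Moreover, $\|\partial^\alpha w_{j,k}\|_\infty\le C2^{j|\alpha|}$ for $|\alpha|\le\bar s$.

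**(W3)** For $d/p<s<\bar s$ and $J\ge0$, each $\eta\in W^{s,p}$ has a uniformly convergent expansion
$$\eta=v_J+\sum_{j\ge J}\sum_ka_{j,k}w_{j,k},\qquad v_J\in\mathcal V_J,\qquad |(a_{j,k})_k|_p\le C2^{-j(s-d/p)}\|\eta\|_{W^{s,p}}.$$

The last fact follows from extension to $\mathbb R^d$ and the embedding $W^{s,p}\subset B^s_{p,\infty}$.

### 2.2. Minimax errors and main result

The sensors and the estimator may depend on the background. We therefore define
$$E(N,M)=\sup_{\mathcal Z_N}\ \inf_{\mathcal X,\,A}\ \sup_{R_{s,p}(u)\le1}\|u-A(u(\mathcal X))\|_q ,\tag{1}$$
where $\mathcal X\subset\Omega$ has $M$ points and $A:\mathbb R^M\to L^q(\Omega)$ is arbitrary. Restricting $A$ to linear maps defines $E^{lin}(N,M)$. The exponents $\beta_0,\beta,\beta^{lin}$ are those of the table in section 1.

**Theorem 2.1.** *Let $1\le p,q\le\infty$ and $s>d/p$. There is $C_0=C_0(\Omega,s)$ such that, for $N\ge1$ and $M\ge C_0N$,*
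$$E(N,M)\le CM^{-s/d+\beta},\qquad E^{lin}(N,M)\le CM^{-s/d+\beta^{lin}}.$$
*Conversely, for every fixed $C_1$ and $N\le M\le C_1N$,*
$$E(N,M)\ge cM^{-s/d+\beta},\qquad E^{lin}(N,M)\ge cM^{-s/d+\beta^{lin}}.$$
*The constants depend on $\Omega,s,p,q$, and $c$ also depends on $C_1$.*

We say that the *multiplicative effect holds* if there are constants $C,C'$ such that $E(N,M)\le CM^{-s/d+\beta_0}$ whenever $M\ge C'N$. For linear estimators, we use $E^{lin}$ instead. Comparing exponents gives the following classification.

**Corollary 2.2.** *The multiplicative effect holds if and only if $\min(p,q)\le2$. It holds for linear estimators if and only if $\min(p,q)\le2\le\max(p,q)$.*

The sensors must depend on the background. If $\mathcal Z_N$ contains a nonzero function that vanishes on $\mathcal X$, the worst-case error is infinite.

## 3. Sensor selection

### 3.1. A one-sided discretization theorem

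The next result uses no geometry and no smoothness.

**Theorem 3.1.** *Let $(D,\nu)$ be a probability space in which points have measure zero. Let $\mathcal V$ be a space of bounded measurable functions on $D$, of dimension $n\ge1$. Let $\psi_1,\psi_2,\dots$ be measurable functions with*
$$\sum_k\psi_k(x)^2\le1\qquad\text{for all }x\in D.\tag{2}$$
*For every integer $M\ge100n$ there is a set $\mathcal X\subset D$ of at most $M$ points with the following property. For all $0<t\le2$, $v\in\mathcal V$ and $\mathbf c\in\ell^t$, the function $u=v+\sum_kc_k\psi_k$ satisfies*
$$\int_D|u|^t\,d\nu\le\frac{160\,\Gamma(t)}M\Big(\sum_{x\in\mathcal X}|u(x)|^t+20\sum_k|c_k|^t\Big),\tag{3}$$
$$\sup_D|u|^2\le20\Big(\sum_{x\in\mathcal X}u(x)^2+20\sum_kc_k^2\Big).\tag{4}$$

We first describe the selection rule and establish two lemmas.

### 3.2. The selection rule

Let $\phi(a)=\log(1+a^2)$. This function is even and $1$-Lipschitz, and $\phi(a)\le a^2$. Since
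$$(1+(a+b)^2)(1+(a-b)^2)=(1+a^2+b^2)^2-4a^2b^2\le(1+a^2)^2(1+b^2)^2,$$
it also satisfies
$$\phi(a+b)+\phi(a-b)\le2\phi(a)+2\phi(b).\tag{5}$$

*Initial points.* For a basis of $\mathcal V$, the absolute collocation determinant has a finite positive supremum over $D^n$. Choose $\mathcal X_0=\{x_1,\dots,x_n\}$ attaining at least half of it. The Lagrange basis $\ell_1,\dots,\ell_n$ of $\mathcal X_0$ then satisfies
$$|\det(\ell_i(y_j))_{i,j}|\le2\qquad\text{for all }y_1,\dots,y_n\in D.\tag{6}$$
Let $dv$ be Lebesgue measure on $\mathcal V$ in this basis.

*Auxiliary field.* Let $\omega=(\omega_k)_k$ have independent coordinates with density $\frac2\pi e^{-2\phi(a)}$, and denote its law by $P$. Each $\omega_k$ is symmetric with variance $1$. Set
$$U(x)=v(x)+\frac1{\sqrt{10}}\sum_k\omega_k\psi_k(x).$$
By (2), for each $x$ the series converges almost surely and in $L^2(P)$. We set it to zero where it diverges. The convergence set is measurable in $(x,\omega)$. It is invariant under $\omega\mapsto-\omega$ and under changes of finitely many coordinates. By Fubini's theorem, this convention affects none of the integrals below.

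*Gibbs measure.* For a finite set $\mathcal X\supset\mathcal X_0$, define
$$H_{\mathcal X}(U)=\sum_{x\in\mathcal X}\phi(U(x))+\frac M{40}\int_D\cos U\,d\nu,\qquad F(\mathcal X)=\iint e^{-H_{\mathcal X}(U)}\,dv\,dP.$$
Integrating first over $v$ and using $\int_{\mathbb R}e^{-\phi}=\pi$, we obtain
$$0<F(\mathcal X)\le F(\mathcal X_0)\le e^{M/40}\pi^n.\tag{7}$$
Let $\mathbb E_{\mathcal X}$ denote expectation under the probability measure $F(\mathcal X)^{-1}e^{-H_{\mathcal X}}\,dv\,dP$. This measure is invariant under $(v,\omega)\mapsto(-v,-\omega)$.

*Rule.* Start from $\mathcal X=\mathcal X_0$. As long as some $x\notin\mathcal X$ satisfies
$$\mathbb E_{\mathcal X}\frac{U(x)^2}{1+U(x)^2}>\frac15,\tag{8}$$
add one such point to $\mathcal X$.

The sensors hold the field $U$ near zero, while the cosine term pushes it away from zero on all of $D$. The rule adds a sensor wherever the field is not yet controlled.

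**Lemma 3.2.** *The rule stops with fewer than $M$ points. The final set satisfies*
$$\mathbb E_{\mathcal X}\cos U(x)\ge\tfrac12\qquad\text{for all }x\notin\mathcal X.\tag{9}$$

*Proof.* Adding $x$ multiplies $F$ by $\mathbb E_{\mathcal X}(1+U(x)^2)^{-1}$. Under (8), this factor is less than $4/5\le e^{-1/5}$. If the rule reaches a set $\mathcal X$ of $M$ points, then (7) gives
$$F(\mathcal X)\le e^{-(M-n)/5}\,e^{M/40}\pi^n.\tag{10}$$

For fixed $v$ we have $\int\phi(U(x))\,dP\le v(x)^2+\frac1{10}$. Jensen's inequality in $\omega$ yields
$$F(\mathcal X)\ge e^{-M/40-M/10}\int_{\mathcal V}e^{-\sum_{x\in\mathcal X}v(x)^2}\,dv=e^{-M/40-M/10}\,\frac{\pi^{n/2}}{\sqrt{\det\mathbb G}},\tag{11}$$
where $\mathbb G_{ij}=\sum_{x\in\mathcal X}\ell_i(x)\ell_j(x)$. By the Cauchy–Binet formula and (6),
$$\det\mathbb G\le4\binom Mn\le4(eM/n)^n.$$
Comparing (10) and (11), we find
$$\frac M{20}\le\frac n5+\log2+\frac n2\log\frac{\pi eM}n.$$
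With $y=M/n$, this implies $y/2\le9+5\log(\pi ey)$. At $y=100$ the right-hand side is less than $43$, and for $y\ge100$ its derivative is less than $1/2$. This contradicts $M\ge100n$.

When the rule stops, (8) fails at every $x\notin\mathcal X$. Then (9) follows from
$$1-\cos a\le\min\{a^2/2,\,2\}\le\frac52\,\frac{a^2}{1+a^2}.\qquad\square$$

**Lemma 3.3.** *Let $\mathcal X$ be the final set. Let $u=v_0+\sum_kc_k\psi_k$, with $v_0\in\mathcal V$ and finitely many nonzero $c_k$. Put*
$$\Phi=\sum_{x\in\mathcal X}\phi(u(x))+2\sum_k\phi(\sqrt{10}\,c_k).$$
*Then*
$$\frac M{80}\int_D(1-\cos u)\,d\nu\le\Phi.\tag{12}$$
*If $u(x_0)=\pi$ for some $x_0\notin\mathcal X$, then also $\Phi\ge\frac12$.*

*Proof.* The translation $(v,\omega)\mapsto(v+v_0,\omega+\sqrt{10}\,\mathbf c)$ changes $U$ into $U+u$. It involves finitely many variables. A change of variables gives, for every nonnegative measurable $g$,
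$$\mathbb E_{\mathcal X}\,g(U)=\mathbb E_{\mathcal X}\big[g(U+u)\,e^{-\Delta}\big],\tag{13}$$
where
$$\Delta=H_{\mathcal X}(U+u)-H_{\mathcal X}(U)+2\sum_k\big[\phi(\omega_k+\sqrt{10}\,c_k)-\phi(\omega_k)\big].$$
The variable $\Delta$ is bounded because $\phi$ is Lipschitz.

If $Y$ is a symmetric random variable and $a\in\mathbb R$, then (5) and $\mathbb E\sin Y=0$ give
$$\mathbb E[\phi(Y+a)-\phi(Y)]\le\phi(a),\qquad\mathbb E[\cos(Y+a)-\cos Y]=-(1-\cos a)\,\mathbb E\cos Y.$$
Every $U(x)$ and every $\omega_k$ is symmetric under $\mathbb E_{\mathcal X}$. Using (9) and $\nu(\mathcal X)=0$, we obtain
$$\mathbb E_{\mathcal X}\Delta\le\Phi-\frac M{80}\int_D(1-\cos u)\,d\nu.\tag{14}$$
Identity (13) with $g=1$ and Jensen's inequality give $\mathbb E_{\mathcal X}\Delta\ge0$. This proves (12).

Now let $u(x_0)=\pi$, and take $g(U)=e^{-\cos U(x_0)}$. By Jensen's inequality, (9) and (14), the right-hand side of (13) is at least
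$$\exp\big(\mathbb E_{\mathcal X}\cos U(x_0)-\mathbb E_{\mathcal X}\Delta\big)\ge e^{1/2-\Phi}.$$
Convexity gives $e^{-a}\le\cosh1-a\sinh1$ on $[-1,1]$. Hence the left-hand side of (13) is at most $\cosh1-\frac12\sinh1<1$. Therefore $\Phi\ge\frac12$. $\square$

*Proof. (Theorem 3.1)* Suppose first that $\mathbf c$ is finitely supported. For $0<t<2$, the integral
$$A_t=\int_0^\infty(1-\cos\lambda)\,\lambda^{-1-t}\,d\lambda$$
is finite and positive. Differentiation in $a$ shows that
$$\phi(a)=2\int_0^\infty(1-\cos ay)\,e^{-y}\,\frac{dy}y.$$
By Tonelli's theorem,
$$\int_0^\infty(1-\cos\lambda a)\,\frac{d\lambda}{\lambda^{1+t}}=A_t|a|^t,\qquad\int_0^\infty\phi(\lambda a)\,\frac{d\lambda}{\lambda^{1+t}}=2\Gamma(t)A_t|a|^t.$$
Apply (12) to $\lambda u$ and integrate against $\lambda^{-1-t}\,d\lambda$. Since $10^{t/2}\le10$, this gives (3) for $t<2$. The case $t=2$ follows by letting $t\uparrow2$.

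For (4), it suffices to consider a point $x_0\notin\mathcal X$ with $u(x_0)\neq0$. Scale $u$ so that $u(x_0)=\pi$. Lemma 3.3 gives $u(x_0)^2\le2\pi^2\Phi$. Then (4) follows from $\phi(a)\le a^2$ and $2\pi^2<20$.

For general $\mathbf c\in\ell^t\subset\ell^2$, the truncations of $u$ converge uniformly by (2). Both inequalities pass to the limit. $\square$

**Remark 3.4.** Taking $\psi_k=0$ and $M=100n$ gives
$$\int_D|v|^t\,d\nu\le\frac{1.6\,\Gamma(t)}n\sum_{x\in\mathcal X}|v(x)|^t\qquad\text{for all }v\in\mathcal V,\ 0<t\le2.$$
The rule takes $O(n)$ steps, but each step involves expectations under a measure that is not log-concave. We do not claim a polynomial-time implementation.

## 4. Error analysis

### 4.1. Upper bounds

Let $N\ge1$ and $M\ge C_0N$, where $C_0=200\max(1,C_*)$. Let $J\ge0$ be the largest integer with $C_*2^{Jd}\le M/200$, so that $2^{Jd}$ is comparable to $M$. Define
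$$\mathcal V=\mathcal Z_N+\mathcal V_J,\qquad\psi_{j,k}=\frac{c_*}{j-J+1}\,w_{j,k}\quad(j\ge J).\tag{15}$$
Then $\dim\mathcal V\le M/100$. By (W2), condition (2) holds for a small constant $c_*$.

Let $\mathcal X$ be given by Theorem 3.1 for normalized Lebesgue measure on $\Omega$, and complete it arbitrarily to $M$ points. Given data $\mathbf y=u^{true}(\mathcal X)+\boldsymbol\epsilon$ and $t\in[1,2]$, let $\hat u_t$ be the function associated with a solution of
$$\min_{v\in\mathcal V,\ \mathbf c\in\ell^t}\ |u(\mathcal X)-\mathbf y|_t^t+|\mathbf c|_t^t,\qquad u=v+\sum_{j,k}c_{j,k}\psi_{j,k}.\tag{16}$$

Problem (16) is convex. By (4), the map $v\mapsto v(\mathcal X)$ is injective on $\mathcal V$, so minimizing sequences are bounded. By (2), point values are weak-$*$ continuous in $\mathbf c$, so a minimizer exists. For $t=2$ it is unique and linear in $\mathbf y$.

Neither $\mathcal X$ nor $\hat u_t$ depends on $s$, $p$, the model error or the noise level.

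**Proposition 4.1.** *Let $1\le p,q\le\infty$, $d/p<s<\bar s$ and $1\le t\le2$. Every $u\in\mathcal Z_N+W^{s,p}$ satisfies*
$$\|u\|_q\le CM^{(\frac1t-\frac1q)_+}\Big(M^{-\frac sd+(\frac1p-\frac1t)_+}R_{s,p}(u)+M^{-\frac1t}|u(\mathcal X)|_t\Big).\tag{17}$$
*For every $u^{true}\in\mathcal Z_N+W^{s,p}$ and every $\boldsymbol\epsilon\in\mathbb R^M$,*
$$\|u^{true}-\hat u_t\|_q\le CM^{(\frac1t-\frac1q)_+}\Big(M^{-\frac sd+(\frac1p-\frac1t)_+}R_{s,p}(u^{true})+M^{-\frac1t}|\boldsymbol\epsilon|_t\Big).\tag{18}$$

The full coefficient sequence of the model error need not belong to $\ell^t$. The next lemma avoids this difficulty by keeping only the wavelets that the sensors see.

**Lemma 4.2.** *Under the assumptions of Proposition 4.1, write $R=R_{s,p}(u)$. Then $u=u_1+u_2$, where $u_1=v+\sum c_{j,k}\psi_{j,k}$ with $v\in\mathcal V$, and*
$$|\mathbf c|_t\le CM^{\frac1t-\frac sd+(\frac1p-\frac1t)_+}R,\qquad u_2(\mathcal X)=0,\qquad\|u_2\|_q\le CM^{-\frac sd+\beta_0}R.$$

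*Proof.* Write $u=z+\eta$ with $z\in\mathcal Z_N$ and $\|\eta\|_{W^{s,p}}=R$, and expand $\eta$ as in (W3). Call a wavelet *active* if it is nonzero at some sensor. Let $u_2$ collect the inactive terms, and set $u_1=u-u_2$.

By (W2), (W3) and Hölder's inequality, the level-$j$ part of $u_2$ has $L^q$ norm at most
$$C2^{-jd/q}|(a_{j,k})_k|_q\le C2^{-j(s-d\beta_0)}R.$$
Since $s>d/p\ge d\beta_0$, summation over $j\ge J$ gives the bound on $u_2$.

Each level has at most $CM$ active wavelets. Their coefficients in $u_1$ are $c_{j,k}=(j-J+1)a_{j,k}/c_*$. Hence
$$|\mathbf c|_t\le CM^{(\frac1t-\frac1p)_+}\sum_{j\ge J}(j-J+1)\,2^{-j(s-d/p)}R\le CM^{\max(\frac1t,\frac1p)-\frac sd}R.\qquad\square$$

*Proof. (Proposition 4.1)* Let $f=v+\sum c_{j,k}\psi_{j,k}$, and put $B=|f(\mathcal X)|_t+|\mathbf c|_t$. Theorem 3.1 and $|\cdot|_2\le|\cdot|_t$ give
$$\|f\|_t\le CM^{-1/t}B,\qquad\|f\|_\infty\le CB.$$
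We use Hölder's inequality for $q\le t$, and $\|f\|_q\le\|f\|_t^{t/q}\|f\|_\infty^{1-t/q}$ for $q\ge t$. This gives
$$\|f\|_q\le CM^{(\frac1t-\frac1q)_+-\frac1t}\big(|f(\mathcal X)|_t+|\mathbf c|_t\big).\tag{19}$$

Apply (19) to the function $u_1$ of Lemma 4.2, for which $u_1(\mathcal X)=u(\mathcal X)$. The contribution of $u_2$ is also bounded by the right-hand side of (17), because
$$\beta_0\le\Big(\frac1t-\frac1q\Big)_++\Big(\frac1p-\frac1t\Big)_+.$$
This proves (17).

For (18), split $u^{true}=u_1+u_2$ in the same way. The function $u_1$ is admissible in (16) and has residual $-\boldsymbol\epsilon$. Thus both $|\hat u_t(\mathcal X)-\mathbf y|_t$ and the coefficient norm of the minimizer are at most $|\boldsymbol\epsilon|_t+|\mathbf c|_t$. We apply (19) to $u_1-\hat u_t$ and add the bound on $u_2$. $\square$

The same sensors can be used with the APBDW estimator itself. For $\tau>d/2$ and $\xi>0$, it is $u_\xi^\star=z^\star+\eta^\star$, where $(z^\star,\eta^\star)\in\mathcal Z_N\times H^\tau$ minimizes
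$$\xi\|\eta\|_{H^\tau}^2+\frac1M\,|(z+\eta)(\mathcal X)-\mathbf y|_2^2.$$

**Corollary 4.3.** *Let $d/2<\tau<\bar s$, $R=R_{\tau,2}(u^{true})$ and $\delta=M^{-1/2}|\boldsymbol\epsilon|_2$. With the sensors above, for all $1\le q\le\infty$,*
$$\|u^{true}-u_\xi^\star\|_q\le CM^{(\frac12-\frac1q)_+}\Big(1+\frac{M^{-\tau/d}}{\sqrt\xi}\Big)\big(\sqrt\xi\,R+\delta\big).$$

*Proof.* The minimal value of the objective is at most $\xi R^2+\delta^2$. For $e=u^{true}-u_\xi^\star$, it follows that
$$R_{\tau,2}(e)\le2R+\delta/\sqrt\xi,\qquad M^{-1/2}|e(\mathcal X)|_2\le2\delta+\sqrt\xi\,R.$$
Insert these bounds into (17) with $p=t=2$. $\square$

For $\xi=M^{-2\tau/d}$, APBDW therefore has the multiplicative effect in every $L^q$ norm and for every continuous background.

### 4.2. Lower bounds

**Proposition 4.4.** *Let $1\le N\le M$ and $L=\sqrt{N/\log(2M)}$. Then*
$$E(N,M)\ge cM^{-s/d}\max\{M^{\beta_0},\ LM^{-1/q}\},\tag{20}$$
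$$E^{lin}(N,M)\ge cM^{-s/d}\,LM^{1/p-1}.\tag{21}$$
*If $M\le N^\kappa$ for a fixed $\kappa\ge1$, both bounds hold with $L=\sqrt N$ and with $c$ depending also on $\kappa$. The backgrounds can be taken in $C_c^\infty(\Omega)$.*

The backgrounds are built from nearly orthogonal vectors. Both constructions in the next lemma are known; the second is due to DeVore [8].

**Lemma 4.5.** *With either choice of $L$, there are $2M$ unit vectors $g_i\in\mathbb R^N$ such that $|g_i\cdot g_j|\le\rho:=C/L$ for $i\ne j$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm N^{-1/2}\}^N$. By Hoeffding's inequality, a given pair has absolute inner product above $2\sqrt{\log(2M)/N}$ with probability at most $2(2M)^{-2}$. There are fewer than $(2M)^2/2$ pairs, which proves the first case.

Now let $M\le N^\kappa$. We may assume that $N$ is large, since otherwise $\rho=1$ suffices. Choose a prime $m\in[\sqrt N/2,\sqrt N]$, and put $l=\lceil2\kappa\rceil<m$. To each polynomial of degree at most $l$ over $\mathbb F_m$, associate the indicator of its graph divided by $\sqrt m$. This gives $m^{l+1}\ge2M$ unit vectors in $\mathbb R^{m^2}\subset\mathbb R^N$. Two distinct graphs share at most $l$ points, so the inner products are at most $l/m$. $\square$

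*Proof. (Proposition 4.4)* Choose $2M$ disjoint open cubes $Q_i\subset\Omega$ of side $h$, with $h^d$ comparable to $1/M$. Let $b_i\in C_c^\infty(Q_i)$ be rescaled copies of one nonzero bump, all with the same height. Then
$$\Big\|\sum_ia_ib_i\Big\|_q\ge cM^{-1/q}|\mathbf a|_q,\qquad\Big\|\sum_ia_ib_i\Big\|_{W^{s,p}}\le CM^{s/d-1/p}|\mathbf a|_p.\tag{22}$$
These bounds follow from scaling and disjointness of the supports, and from interpolation for non-integer $s$. Take
$$\mathcal Z_N=\Big\{\sum_i(g_i\cdot\theta)\,b_i:\ \theta\in\mathbb R^N\Big\}.$$

Fix any $M$ sensors. Partition the indices into two sets $S,T$ of size $M$, so that no cube indexed by $T$ contains a sensor. If $u(\mathcal X)=0$, then $u$ and $-u$ give the same data. Every estimator then has worst-case error at least $\|u\|_q/R_{s,p}(u)$.

*The background-free term.* Take $u=b_j$ for one $j\in T$, or $u=\sum_{j\in T}b_j$. By (22), these give the lower bounds $cM^{-s/d+1/p-1/q}$ and $cM^{-s/d}$.

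*The second term in (20).* Fix $j\in T$, and take $u=\sum_{i\in T}(g_i\cdot g_j)b_i$. The coefficient of $b_j$ is $1$, so $\|u\|_q\ge cM^{-1/q}$. The function $u$ differs from an element of $\mathcal Z_N$ by $\sum_{i\in S}(g_i\cdot g_j)b_i$. Hence $R_{s,p}(u)\le CM^{s/d}\rho$, and (20) follows.

*Linear estimators.* A linear map $A$ with finite worst-case error reproduces $\mathcal Z_N$, because $R_{s,p}$ vanishes on that space. Put $f_i=A(b_i(\mathcal X))$ for $i\in S$. For $j\in T$, reproduction of the background element with $\theta=g_j$ gives
$$b_j=\sum_{i\in S}(g_i\cdot g_j)\,f_i\qquad\text{a.e. on }Q_j.\tag{23}$$
Let $Q_T=\bigcup_{j\in T}Q_j$. Taking absolute values in (23), integrating and summing over $j\in T$, we find
$$c\le\rho\sum_{i\in S}\|f_i\|_{L^1(Q_T)}.$$
For $i\in S$, the function $b_i$ vanishes on $Q_T$. Some $i\in S$ therefore satisfies
$$\|b_i-f_i\|_q\ge c\,\|f_i\|_{L^1(Q_T)}\ge\frac c{\rho M}.$$
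Since $R_{s,p}(b_i)\le CM^{s/d-1/p}$, we obtain (21). $\square$

*Proof. (Theorem 2.1)* Take $\bar s=\lfloor s\rfloor+1$ and $\boldsymbol\epsilon=0$ in (18). The exponent added to $-s/d$ is
$$\Big(\frac1t-\frac1q\Big)_++\Big(\frac1p-\frac1t\Big)_+.$$
It equals $\beta$ for $t=\min(q,2)$. It equals $\beta^{lin}$ for $t=2$, and in that case the estimator is linear. This proves the upper bounds.

If $N\le M\le C_1N$ and $N\ge C_1$, then $M\le N^2$. Proposition 4.4 applies with $L=\sqrt N\ge c\sqrt M$. Together with $E^{lin}\ge E$, it gives the lower bounds. If $N<C_1$, then $M$ is bounded and the first term of (20) suffices. $\square$

**Remark 4.6.** Proposition 4.4 also limits what further oversampling can achieve. Suppose that we require an error bound $CM^{-s/d+\beta_0}$ with a fixed $C$.

- If $2<\min(p,q)<\infty$, every estimator needs $M\ge cN^{\min(p,q)/2}$.
- If $p=q=\infty$, every estimator needs $M\ge\frac12e^{cN}$.
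- If $p=q=1$, linear estimators need $M\ge\frac12e^{cN}$, whereas $M\ge C_0N$ suffices for $\hat u_1$.

Bound (20) also holds for deterministic sequential sensor placement. One applies the proof to the sensors that are chosen when all readings vanish.

### 4.3. Errors in Sobolev norms

Let $r\ge1$ be an integer. Define $E_r$ and $E_r^{lin}$ as in (1), with the error measured in $W^{r,q}(\Omega)$ and with backgrounds in $C^r(\overline\Omega)$. The sensors still return exact point values.

**Proposition 4.7.** *Let $1\le p,q\le\infty$ and $s>d/p$.*

1. *If $s-r>d/p$, then Theorem 2.1 holds for $E_r$ and $E_r^{lin}$, with $M^{-(s-r)/d}$ in place of $M^{-s/d}$.*
2. *If $s-r<d/p$, then $E_r(1,M)=\infty$ for every $M$.*

The proof is given in Appendix A. The second statement covers the native norm $H^\tau$ for integer $\tau>d/2$. In that norm, no number of point sensors gives a bound that is uniform over backgrounds, even one-dimensional ones.

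## 5. Conclusions

We have determined the worst-case rates of pointwise state estimation when the number of sensors is a sufficiently large multiple of the dimension of the background. The multiplicative effect holds uniformly exactly when $\min(p,q)\le2$. For Hilbertian model errors, APBDW attains it in every $L^q$ norm. For $p,q<2$, it requires a nonlinear estimator, and the convex problem (16) provides one.

Three questions remain. The first is whether sensors satisfying Theorem 3.1 can be computed in polynomial time. The second is the exact order of the error for $M\gg N$ in the cases where the effect fails; our upper and lower bounds need not match there. The third concerns particular parameterized equations. Our lower bounds use specially constructed backgrounds, and those generated by a given equation may behave better.

## Appendix A. Proof of Proposition 4.7

*Lower bounds.* The bumps of section 4.2 satisfy
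$$\Big\|\partial_1^r\sum_ia_ib_i\Big\|_q\ge cM^{r/d-1/q}|\mathbf a|_q.$$
In the proof of Proposition 4.4, use this in place of the first bound in (22), and apply $\partial_1^r$ to (23). Each lower bound gains the factor $M^{r/d}$.

For the second statement, use $K\ge2M$ cubes of side comparable to $K^{-1/d}$. Let the background be spanned by $\sum_ib_i$. Given $M$ sensors, let $u$ be the sum of the bumps whose cubes contain no sensor. Then
$$u(\mathcal X)=0,\qquad\|u\|_{W^{r,q}}\ge cK^{r/d},\qquad R_{s,p}(u)\le CK^{s/d-1/p}M^{1/p}.$$
If $s-r<d/p$, the ratio $\|u\|_{W^{r,q}}/R_{s,p}(u)$ tends to infinity with $K$, uniformly in the sensors.

*Upper bounds.* Let $s-r>d/p$ and $M'=\lfloor2^{-r}M\rfloor$, and enlarge $C_0$ accordingly. Choose $J$ and $\mathcal V$ as in section 4.1 for the budget $M'$. Multiply each $\psi_{j,k}$ in (15) by $2^{-jr}$. For a suitable $c_*$, we then have
$$\sum_{j,k}(\partial^\alpha\psi_{j,k})^2\le1\qquad\text{for all }|\alpha|\le r.$$

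For $\vartheta>0$, let $D_\vartheta$ be the set of pairs $(x,\alpha)$ with $x\in\Omega$, $\operatorname{dist}(x,\partial\Omega)>r\vartheta$ and $|\alpha|\le r$. Equip it with the product of Lebesgue measure and counting measure. Let $\mathsf Df(x,\alpha)$ be the forward difference quotient of $f$ of order $\alpha$ and step $\vartheta$. It uses at most $2^r$ point values, and it is an average of $\partial^\alpha f$. In particular, the functions $\mathsf D\psi_{j,k}$ satisfy (2).

Apply Theorem 3.1 on $D_\vartheta$, with normalized measure, to $\mathsf D\mathcal V$ and the functions $\mathsf D\psi_{j,k}$. As in (19), we obtain a set $\mathcal Y$ of at most $M'$ pairs such that every $f=v+\sum c_{j,k}\psi_{j,k}$ satisfies
$$\|\mathsf Df\|_{L^q(D_\vartheta)}\le CM^{(\frac1t-\frac1q)_+-\frac1t}\big(|\mathsf Df(\mathcal Y)|_t+|\mathbf c|_t\big).\tag{24}$$
The constant does not depend on $\vartheta$.

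The functions $f$ with $\|v\|_{W^{r,q}}+|\mathbf c|_2\le1$ form a precompact subset of $C^r(\overline\Omega)$. Indeed, $\mathcal V$ is finite-dimensional, and the levels $j\ge j_0$ contribute at most
$$C\Big(\sum_{j\ge j_0}(j-J+1)^{-2}\Big)^{1/2}$$
to the $C^r$ norm. On this set, $\|\mathsf Df\|_{L^q(D_\vartheta)}$ therefore converges uniformly to $\|f\|_{W^{r,q}}$ as $\vartheta\to0$. We also have $\|v\|_{W^{r,q}}\le\|f\|_{W^{r,q}}+C|\mathbf c|_2$. By homogeneity, we can fix $\vartheta$ so small that
$$\|f\|_{W^{r,q}}\le2\|\mathsf Df\|_{L^q(D_\vartheta)}+M^{-1}|\mathbf c|_2$$
for all $v$ and $\mathbf c$. Thus (24) holds with $\|f\|_{W^{r,q}}$ on the left.

Place sensors at the points used by the quotients in $\mathcal Y$; there are at most $M$ of them. In Lemma 4.2, the level-$j$ coefficients and the level-$j$ norms in $W^{r,q}$ both gain the factor $2^{jr}$. The lemma therefore holds with $s-r$ in place of $s$ in the exponents, and with $\|u_2\|_{W^{r,q}}$ in place of $\|u_2\|_q$.

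Finally, fit the difference quotients on $\mathcal Y$ in (16) instead of the point values. The proof of (18), with (24) in place of (19), gives the claimed rates for $t=\min(q,2)$ and for $t=2$. $\square$

## References

[1] F. Bartel, M. Schäfer, and T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.*, 65, 2023.

[2] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Data assimilation in reduced modeling. *SIAM/ASA J. Uncertain. Quantif.*, 5, 2017.

[4] P. Binev, A. Cohen, O. Mula, and J. Nichols. Greedy algorithms for optimal measurements selection in state estimation using reduced models. *SIAM/ASA J. Uncertain. Quantif.*, 6, 2018.

[5] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

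[6] A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

[7] F. Dai, E. Kosov, and V. Temlyakov. A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459, 2026.

[8] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 2007.

[9] R. DeVore, G. Petrova, and P. Wojtaszczyk. Data assimilation and sampling in Banach spaces. *Calcolo*, 54, 2017.

[10] M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63, 2023.

[11] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

[12] Y. Maday, A. T. Patera, J. D. Penn, and M. Yano. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. *Int. J. Numer. Methods Eng.*, 102, 2015.

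[13] Y. Maday and T. Taddei. Adaptive PBDW approach to state estimation: noisy observations; user-defined update spaces. arXiv:1712.09594, 2017.

[14] S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

[15] E. Novak and H. Triebel. Function spaces in Lipschitz domains and optimal rates of convergence for sampling. *Constr. Approx.*, 23, 2006.

[16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

[17] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint, 2026.

[18] T. Taddei. An adaptive parametrized-background data-weak approach to variational data assimilation. *ESAIM Math. Model. Numer. Anal.*, 51, 2017. Numbering refers to the preprint of March 2016.

[19] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108, 1990.

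[20] M. Talagrand. Embedding subspaces of $L_p$ in $\ell_p^N$. In *Geometric Aspects of Functional Analysis*. Birkhäuser, 1995.

[21] H. Triebel. *Theory of Function Spaces III*. Birkhäuser, 2006.
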